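\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\bQ}{\bm{Q}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bc}{\bm{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{Exact Proximal Recursion for the Prior in the Wonham Filter,\\ and the Distortion It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
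\maketitle

\begin{abstract}
Halder and Georgiou obtained the Wonham filter as a limit of alternating proximal updates. Their prior update requires a reversible chain, and agrees with the prior flow to first order in the step-size. We show that every irreducible finite state chain admits a metric and a quadratic functional, depending on the chain but not on the step-size, whose proximal map equals the prior flow \emph{exactly, at every step-size}. We then determine how far such a metric must be from a norm. The infimum of its bi-Lipschitz distortion, over all norms and all functionals, is an explicit function of the spectrum of the rate matrix. It equals $\sqrt{2}$ when the spectrum is real, and its worst case over chains with $m$ states is $m/\pi+O(1)$. If one asks only for first order accuracy, uniformly on the simplex, the infimum is the largest value of $|z|/|\Re z|$ over the nonzero eigenvalues $z$, and the worst case is exactly $1/\sin(\pi/m)$.
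\end{abstract}

\section{Introduction}
We consider an irreducible continuous time Markov chain $X(t)$ on $\{1,\hdots,m\}$, $m\geq 2$, with rate matrix $\bQ$ and stationary distribution $\bpi_\infty$. It is observed through
\[
\mathrm{d}Z(t)=h(X(t))\dd t+\sigma_V(t)\dd V(t),
\]
where $V$ is a standard Wiener process independent of $X$, and $\sigma_V$ is continuous and positive. Distributions are row vectors in the probability simplex $\Delta^{m-1}$. Without observations, a distribution $\bq$ evolves by the \emph{prior flow} $\bq\mapsto\bq e^{t\bQ}$. The conditional distribution $\bpi^+(t)$ of $X(t)$ given the observations solves the Wonham filtering equation \cite{wonham}.

In \cite{hg}, Halder and Georgiou approximated $\bpi^+$ by alternating two proximal updates, in the spirit of \cite{jko}. With step-size $\lambda$ and $t_k:=k\lambda$, these are
\begin{subequations}\label{Recursion}
\begin{align}
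\bp_k^-&=\underset{\bp\in\Delta^{m-1}}{\arg\min}\ \tfrac12 d^2(\bp,\bp_{k-1}^+)+\lambda\Phi(\bp),\label{PriorProx}\\
\bp_k^+&=\underset{\bp\in\Delta^{m-1}}{\arg\min}\ D_{\rm KL}(\bp\parallel\bp_k^-)+\sum_i\bc_{k-1}(i)\bp(i),\label{PostProx}
\end{align}
\end{subequations}
where $\bp_0^+$ is the law of $X(0)$ and $\bc_{k-1}(i):=(Z(t_k)-Z(t_{k-1})-\lambda h(i))^2/(2\lambda\sigma_V^2(t_{k-1}))$. The update (\ref{PostProx}) is Bayes' rule, and applies to any chain. For (\ref{PriorProx}), they assumed that the chain is reversible and took
\begin{align}
d(\bp,\bq)=\|\bp-\bq\|_{\bpi_\infty},\qquad \Phi(\bp)=-\tfrac12\langle\bp\bQ,\bp\rangle_{\bpi_\infty},\qquad \langle\bp,\bq\rangle_{\bpi_\infty}:=\sum_i\frac{\bp(i)\bq(i)}{\bpi_\infty(i)}.
\label{HGpair}
\end{align}
The minimizer is then the implicit Euler step $\bp_{k-1}^+(\Id-\lambda\bQ)^{-1}$ \cite[Theorem 3]{hg}. Their non-reversible example was computed without a variational formula for the prior.

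The purpose of this paper is to find how far this description of the prior can be improved. Both of its limitations can be removed: for every irreducible $\bQ$, there is one pair $(d,\Phi)$ for which (\ref{PriorProx}) returns $\bp_{k-1}^+e^{\lambda\bQ}$ for all $\lambda>0$. The price is that $d$ no longer comes from a norm. We compute this price exactly, for each chain and each interval $(0,\Lambda)$ of step-sizes, by a construction and a matching lower bound. The lower bound for exact updates assumes no regularity of $\Phi$.

The closest earlier results concern gradient flows in continuous time. Reversible chains are gradient flows of the relative entropy \cite{maas,mielke}. Dietert \cite{dietert} proved that the prior flow is the gradient flow of some $C^2$ functional in some $C^1$ Riemannian metric if and only if $\bQ$ is diagonalizable over the reals; see \cite{brooksmaas} for general vector fields. This obstruction sits at the equilibrium. Away from equilibria, B\'arta, Chill and Fa\v{s}angov\'a \cite{bcf} showed that any ODE with a strict Lyapunov function is a gradient system, and related the equivalence of the metric with the Euclidean one to angle and comparability conditions. At positive step-size, Halmos and Hanin \cite{halmos} described the leading error of the proximal scheme through a modified functional that depends on $\lambda$. To our knowledge, neither the existence of a metric that removes this error altogether, nor the sharp distortion bounds below, have appeared before.

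Section \ref{SecIdea} sets up the problem and explains the approach. The exact recursion is constructed in Section \ref{SecExact}. Section \ref{SecLower} gives the lower bound and its worst case over chains with $m$ states. Examples and conclusions follow in Sections \ref{SecExamples} and \ref{SecConclusions}.

\subsubsection*{Notations}
Let $\cT$ be the space of real row vectors whose entries sum to zero. We identify $\bp\in\Delta^{m-1}$ with $x=\bp-\bpi_\infty\in\cT$. On $\cT$, we write $Ax:=x\bQ$ and $S_t:=e^{tA}$, so that $S_t$ is the prior flow. The eigenvalues of $A$ are the nonzero eigenvalues of $\bQ$, and have negative real parts. The derivative of $\Phi$ at $x$ in the direction $u$ is $D\Phi(x)[u]$, and $r_+:=\max\{r,0\}$.

\section{Main Idea}\label{SecIdea}
Let $d$ be a metric on $\Delta^{m-1}$, and let $\Phi:\Delta^{m-1}\to\mathbb{R}$ be any function. Neither may depend on $\lambda$. Denote by $\prox^d_{\lambda\Phi}(\bq)$ the set of minimizers of $\frac12d^2(\cdot,\bq)+\lambda\Phi$. We call the pair $(d,\Phi)$
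\begin{itemize}
\item \emph{exact up to} $\Lambda\in(0,\infty]$ if $\prox^d_{\lambda\Phi}(\bq)=\{\bq e^{\lambda\bQ}\}$ for all $\bq$ and all $0<\lambda<\Lambda$;
\item \emph{consistent} if for all small $\lambda$ there is a selection $J_\lambda(\bq)\in\prox^d_{\lambda\Phi}(\bq)$ with $J_\lambda(\bq)=\bq e^{\lambda\bQ}+o(\lambda)$, uniformly in $\bq$;
\item \emph{convergent} if for every $\bp_0$ and all small $\lambda$ there are iterates $\bp_k\in\prox^d_{\lambda\Phi}(\bp_{k-1})$ with $\bp_k-\bp_0e^{k\lambda\bQ}\to0$ as $\lambda\downarrow0$, uniformly over $k\lambda\leq1$.
\end{itemize}
An exact pair is both consistent and convergent. For reversible chains, the pair (\ref{HGpair}) is consistent and convergent.

The \emph{distortion} of $d$ relative to a norm $\|\cdot\|$ on $\cT$ is the least ratio $b/a$ of positive constants with
\begin{align}
a\|x-y\|\leq d(x,y)\leq b\|x-y\|\quad\text{on the simplex},
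\label{BiLip}
\end{align}
and is infinite if there are no such constants. Let $K(d)$ be its infimum over all norms, Euclidean or not.

The starting point is that exactness determines $d$ along trajectories. Suppose that $\Phi$ is continuous and $S_\lambda x\in\prox^d_{\lambda\Phi}(x)$ for $0<\lambda<\Lambda$. The minimal value is an infimum of affine functions of $\lambda$, so it is concave in $\lambda$. It has $\Phi(S_\lambda x)$ as a supergradient, and it tends to zero as $\lambda\downarrow0$. Therefore
\begin{align}
\min_y\left\{\tfrac12d^2(y,x)+\lambda\Phi(y)\right\}&=\int_0^\lambda\Phi(S_sx)\dd s,\label{Value}\\
d^2(x,S_\lambda x)&=2\int_0^\lambda\big(\Phi(S_sx)-\Phi(S_\lambda x)\big)\dd s.\label{Forced}
\end{align}
Differentiating in the step-size is De Giorgi's device; see \cite[Ch. 3]{ags}. For the construction, we show that the values (\ref{Forced}) extend to a suitable metric when $\Phi$ is a quadratic form that is decreasing and convex along trajectories. For the lower bound, we average (\ref{Value}) and (\ref{Forced}) over the phase of an eigenvector. The average of $\Phi$ sees only the decay of that mode, while the distance must also account for its rotation.

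The two arguments give the same number. Define
\begin{align}
\gamma(t):=\left(2\int_0^tse^{-2s}\dd s\right)^{1/2}=\left(\frac{1-(1+2t)e^{-2t}}{2}\right)^{1/2},
\end{align}
and, with $z$ ranging over the nonzero eigenvalues of $\bQ$,
\begin{align}
\kappa(\bQ,\Lambda):=\max_z\sup_{0<t<\Lambda}\frac{|1-e^{tz}|}{\gamma(t|\Re z|)},\qquad \kappa(\bQ,0):=\max_z\frac{|z|}{|\Re z|}.
\label{Kappa}
\end{align}
Since $\gamma(t)/t\to1$ as $t\downarrow0$, we have $\kappa(\bQ,\Lambda)\downarrow\kappa(\bQ,0)$ as $\Lambda\downarrow0$.

\section{Exact Proximal Recursion for the Prior}\label{SecExact}
We first build a metric for a given functional, and then choose the functional.

\subsection{The Metric for a Given Functional}
Fix an inner product $\langle\cdot,\cdot\rangle$ on $\cT$ with $\langle Ax,x\rangle\leq0$ for all $x$, so that each $S_t$ is a contraction for its norm $\|\cdot\|$. For a quadratic form $\Phi$ on $\cT$, let $I(x):=-D\Phi(x)[Ax]$ be its rate of decrease along the flow. Call $\Phi$ \emph{admissible} if $\Phi$ and $I$ are positive definite, and $t\mapsto I(S_tx)$ is nonincreasing for each $x$. For such $\Phi$, define $E_t\geq0$ and $M_t$ by
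\begin{align}
E_t(x)^2&:=2\int_0^t\big(\Phi(S_sx)-\Phi(S_tx)\big)\dd s=2\int_0^tsI(S_sx)\dd s,\label{DefE}\\
M_t(x,u)&:=\int_0^tD\Phi(S_sx)[S_su]\dd s,
\end{align}
and set
\begin{align}
a_\Lambda:=\inf_{0<t<\Lambda,\ x\neq0}\frac{E_t(x)}{\|x-S_tx\|},\qquad b_\Lambda:=\sup_{0<t<\Lambda,\ x,u\neq0}\frac{|M_t(x,u)|}{E_t(x)\|u\|}.
\label{Defab}
\end{align}
With $r:=\min\{t,1\}$, the forms and the operator
\begin{align}
E_t^2/r^2,\qquad M_t/r,\qquad(\Id-S_t)/r
\label{Normalized}
\end{align}
extend continuously to $t\in[0,\infty]$, with values $I$, $D\Phi$ and $-A$ at $t=0$. The first is positive definite and the last is invertible throughout $[0,\infty]$. Hence $a_\Lambda>0$ and $b_\Lambda<\infty$.

\begin{lemma}\label{LemMetric}
Let $\Phi$ be admissible, $\Lambda\in(0,\infty]$ and $0<\eta\leq a_\Lambda$. There is a metric $d$ such that $(d,\Phi)$ is exact up to $\Lambda$, and
\begin{align}
a_\Lambda\|x-y\|\leq d(x,y)\leq(b_\Lambda+\eta)\|x-y\|.
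\label{LemBounds}
\end{align}
\end{lemma}
\begin{proof}
For $c\geq0$ and $x\in\cT$, define
\[
F_c(x):=\left(2\int_0^\Lambda\big(\Phi(S_sx)-c\big)_+\dd s\right)^{1/2}.
\]
This function is continuous, and vanishes precisely where $\Phi\leq c$.

\emph{Step 1.} We claim that
\begin{align}
0\leq F_c(x)-F_c(S_tx)\leq E_t(x),\qquad t>0.
\label{AlongOrbit}
\end{align}
Assume $x\neq0$. The function $\varphi(s):=(\Phi(S_sx)-c)_+$, with $\varphi(\infty):=0$, is nonincreasing. This gives the first inequality. Put $\rho:=\varphi(t)-\varphi(t+\Lambda)$ and $j:=I(S_tx)>0$. For $s\leq t$,
\[
\varphi(s)-\varphi(s+\Lambda)\leq\varphi(s)-\varphi(t)+\rho\leq\Phi(S_sx)-\Phi(S_tx)+\rho,
\]
and consequently
\begin{align}
F_c(x)^2-F_c(S_tx)^2=2\int_0^t\big(\varphi(s)-\varphi(s+\Lambda)\big)\dd s\leq E_t(x)^2+2t\rho.
\label{Squares}
\end{align}
We now use the monotonicity of $I$ on both sides of $t$. For $s\leq t$, we have $I(S_sx)\geq j$, so $E_t(x)^2\geq jt^2$. On $[t,\infty)$, the function $\varphi$ is $j$-Lipschitz, so $\rho\leq j\Lambda$ and $\varphi(t+s)\geq\rho-js$. Thus
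\[
F_c(S_tx)^2\geq2\int_0^{\rho/j}(\rho-js)\dd s=\rho^2/j.
\]
These two bounds give $t\rho\leq E_t(x)F_c(S_tx)$. By (\ref{Squares}), $F_c(x)^2\leq(F_c(S_tx)+E_t(x))^2$, proving (\ref{AlongOrbit}).

\emph{Step 2.} We claim that $F_c$ is $b_\Lambda$-Lipschitz. Let $\Phi(x)>c>0$, and let $\tau$ be the smaller of $\Lambda$ and the unique time $s$ with $\Phi(S_sx)=c$. Differentiation under the integral gives $D(F_c^2)(x)[u]=2M_\tau(x,u)$. Since $\Phi(S_\tau x)\geq c$, we also have $F_c(x)\geq E_\tau(x)$. Hence $|DF_c(x)[u]|\leq b_\Lambda\|u\|$ wherever $F_c>0$. As $F_c$ is continuous and nonnegative, the claim follows for $c>0$. Letting $c\downarrow0$ gives it for $c=0$.

In particular, taking $c=\Phi(S_tx)$ with $t<\Lambda$ yields $E_t(x)=F_c(x)-F_c(S_tx)\leq b_\Lambda\|x-S_tx\|$. So $a_\Lambda\leq b_\Lambda$.

\emph{Step 3.} For $w\in\cT$, let $g_w(x)$ be the norm distance from $x$ to the compact set $O_w:=\{S_sw: s\geq0\}\cup\{0\}$. The function $g_w$ is $1$-Lipschitz. Since $S_t$ is a contraction that maps $O_w$ into itself,
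\begin{align}
0\leq\eta\big(g_w(x)-g_w(S_tx)\big)\leq a_\Lambda\|x-S_tx\|\leq E_t(x),\qquad0<t<\Lambda.
\label{gOrbit}
\end{align}
Let $G_{c,w}:=F_c-\eta g_w$, and define
\begin{align}
d(x,y):=\max\Big\{a_\Lambda\|x-y\|,\ \sup_{c\geq0,\ w\in\cT}|G_{c,w}(x)-G_{c,w}(y)|\Big\}.
\label{DefMetric}
\end{align}
This is a metric on $\cT$, and Step 2 gives (\ref{LemBounds}). By (\ref{AlongOrbit}) and (\ref{gOrbit}), $G_{c,w}(x)-G_{c,w}(S_tx)$ is a difference of two numbers in $[0,E_t(x)]$. Hence $d(x,S_tx)\leq E_t(x)$ for $t<\Lambda$.

\emph{Step 4.} Fix $x$ and $0<\lambda<\Lambda$. By Step 3 and (\ref{DefE}), the objective $\frac12d^2(\cdot,x)+\lambda\Phi$ is at most $\int_0^\lambda\Phi(S_sx)\dd s$ at the point $S_\lambda x$. For arbitrary $y$, choose $c=\Phi(y)$ and $w=x$ in (\ref{DefMetric}). Since $F_c(y)=g_x(x)=0$, we get $d(x,y)\geq F_c(x)+\eta g_x(y)$. Therefore
\[
\tfrac12d^2(y,x)+\lambda\Phi(y)\geq\tfrac12\eta^2g_x(y)^2+\int_0^\Lambda\big(\Phi(S_sx)-c\big)_+\dd s+\lambda c\geq\int_0^\lambda\Phi(S_sx)\dd s,
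\]
so $S_\lambda x$ is a minimizer. Equality requires $y\in O_x$. It also requires $\Phi(S_sx)\geq c$ for $s<\lambda$ and $\Phi(S_sx)\leq c$ for $\lambda<s<\Lambda$, whence $\Phi(y)=\Phi(S_\lambda x)$. As $\Phi$ is injective on $O_x$, we conclude that $y=S_\lambda x$. Finally, $S_\lambda$ preserves the simplex, so the restriction of $(d,\Phi)$ to the simplex is exact up to $\Lambda$.
\end{proof}

\begin{remark}
The monotonicity of $I$ is dictated by the triangle inequality. If $\Phi$ is $C^2$ and $(d,\Phi)$ is exact up to some $\Lambda$, then (\ref{Forced}) gives, at any $x$ with $I(x)>0$,
\[
d(x,S_{2t}x)-d(x,S_tx)-d(S_tx,S_{2t}x)=\frac{DI(x)[Ax]}{6\sqrt{I(x)}}\,t^2+o(t^2).
\]
Thus $DI(x)[Ax]\leq0$ at such points.
\end{remark}

\subsection{The Choice of Functional}
We apply Lemma \ref{LemMetric} to the functional in (\ref{HGpair}), written in an inner product for which $A$ is normal or nearly so.

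\begin{theorem}\label{ThmUpper}
Let $\bQ$ be irreducible, $\Lambda\in(0,\infty]$ and $\varepsilon>0$. There are a metric $d$ on $\Delta^{m-1}$ and a positive definite quadratic form $\Phi$ in $\bp-\bpi_\infty$ such that
\[
\bq e^{\lambda\bQ}=\underset{\bp\in\Delta^{m-1}}{\arg\min}\ \tfrac12d^2(\bp,\bq)+\lambda\Phi(\bp)\qquad\text{for all }\bq\in\Delta^{m-1},\ 0<\lambda<\Lambda,
\]
the minimizer is unique, and $K(d)\leq\kappa(\bQ,\Lambda)+\varepsilon$. If $\bQ$ is normal for $\langle\cdot,\cdot\rangle_{\bpi_\infty}$, in particular if it is reversible, then $\Phi$ can be taken as in (\ref{HGpair}), and the distortion bound holds relative to $\|\cdot\|_{\bpi_\infty}$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

With this pair, (\ref{Recursion}) becomes a classical splitting of the filter (cf. \cite{clark}). We recall the standard convergence argument.

\begin{corollary}
Let $\bQ$ be irreducible, and run (\ref{Recursion}) with a pair from Theorem \ref{ThmUpper}. Fix $t>0$ and let $\lambda=t/k$. Then $\bp_k^+\to\bpi^+(t)$ in probability as $k\to\infty$.
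\end{corollary}
\begin{proof}
For $\lambda<\Lambda$, the recursion reads $\bp_n^+(i)\propto(\bp_{n-1}^+e^{\lambda\bQ})(i)\,e^{-\bc_{n-1}(i)}$. So $\bp_k^+(i)$ is proportional to
\[
\mathbb{E}_X\left[\mathbf{1}_{\{X(t)=i\}}\exp\sum_{n=1}^k\frac{h(X(t_n))(Z(t_n)-Z(t_{n-1}))-\frac12\lambda h(X(t_n))^2}{\sigma_V^2(t_{n-1})}\right],
\]
where the expectation is over the chain, with $Z$ held fixed. The Kallianpur--Striebel formula \cite{baincrisan} expresses $\bpi^+(t)$ in the same way, with exponent $\int_0^t\sigma_V^{-2}(h(X)\dd Z-\frac12h(X)^2\dd s)$. Pass to the equivalent measure under which $\int\sigma_V^{-1}\dd Z$ is a Wiener process independent of $X$. The exponents then converge in $L^2$ by the It\^o isometry. Given $X$, they are Gaussian with uniformly bounded means and variances. Hence their exponentials converge in $L^1$, and the statement follows on normalizing.
\end{proof}

\section{Lower Bound for the Distortion}\label{SecLower}

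\subsection{The Case of a Given Chain}
No other choice of functional, metric or norm improves on Theorem \ref{ThmUpper}.

\begin{theorem}\label{ThmLower}
Let $\bQ$ be irreducible, $d$ a metric on $\Delta^{m-1}$, and $\Phi:\Delta^{m-1}\to\mathbb{R}$ any function.
\begin{enumerate}
\item[(i)] If $(d,\Phi)$ is exact up to $\Lambda$, then $K(d)\geq\kappa(\bQ,\Lambda)$.
\item[(ii)] If $(d,\Phi)$ is consistent, then $K(d)\geq\kappa(\bQ,0)$.
\item[(iii)] If $(d,\Phi)$ is convergent and $\Phi$ is $C^1$ on the closed simplex, then $K(d)\geq\kappa(\bQ,0)$.
\end{enumerate}
In each case, the bound is the infimum of $K(d)$ over the pairs in question.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{The Worst Case}
We next maximize over chains. The norm used for Theorem \ref{ThmUpper} is adapted to a Jordan basis, and may be far from $\|\cdot\|_{\bpi_\infty}$. Part (ii) below shows that for small steps, the worst case constant is the same if one keeps the norm of \cite{hg}. By the \emph{$m$-cycle} we mean the chain that jumps from $i$ to $i+1$ modulo $m$ at unit rate.

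\begin{theorem}\label{ThmWorst}
Let $\bQ$ be irreducible with $m$ states.
\begin{enumerate}
\item[(i)] We have $\kappa(\bQ,0)\leq1/\sin(\pi/m)$, with equality for the $m$-cycle. Also,
\[
\sqrt2\leq\kappa(\bQ,\infty)\leq\sqrt2+\cot(\pi/m),
\]
and $\kappa(\bQ,\infty)=\sqrt2$ if the spectrum of $\bQ$ is real.
\item[(ii)] Let
\begin{align}
\Phi(\bp):=\int_0^\infty\|\bp\bQ e^{t\bQ}\|_{\bpi_\infty}^2\dd t.
\label{Action}
\end{align}
For every $\varepsilon>0$, there are $\Lambda>0$ and a metric $d$ such that $(d,\Phi)$ is exact up to $\Lambda$, and $d$ has distortion at most $1/\sin(\pi/m)+\varepsilon$ relative to $\|\cdot\|_{\bpi_\infty}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

For reversible chains, (\ref{Action}) coincides with the functional in (\ref{HGpair}). Since $\kappa(\bQ,\infty)\geq\kappa(\bQ,0)$, part (i) gives
\[
\frac{1}{\sin(\pi/m)}=\max_{\bQ}\kappa(\bQ,0)\leq\sup_{\bQ}\kappa(\bQ,\infty)\leq\frac{1}{\sin(\pi/m)}+\sqrt2.
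\]
Thus first order accuracy already requires distortion about $m/\pi$ in the worst case, and exactness at all step-sizes adds at most $\sqrt2$ to it.

\section{Examples}\label{SecExamples}
\noindent{\em A. Example 1}\\
For $m=2$, an optimal metric can be written down. Here $\cT\cong\mathbb{R}$, $A=-\alpha$ with $\alpha=Q_{12}+Q_{21}$, and $\Phi(x)=\alpha x^2/2$. For $xy>0$ and $|y|\leq|x|$, formula (\ref{Forced}) reads
\[
d^2(x,y)=\frac{x^2-y^2}{2}-y^2\log\frac{x}{y}.
\]
Extend this by symmetry, and set $d(x,y)=(|x|+|y|)/\sqrt2$ for $xy\leq0$. On each half-line, $d$ is the metric of Lemma \ref{LemMetric} with $\Lambda=\infty$. The two half-lines are glued at the origin, so $d$ is a metric. For $0<y<x$, the objective has derivative $y(\log(y/x)+\alpha\lambda)$, which vanishes at $y=xe^{-\alpha\lambda}$. Points $y<0$ do worse than the origin. The pair is therefore exact at all step-sizes. By Appendix A, $|x-y|/\sqrt2\leq d(x,y)\leq|x-y|$, so it attains the optimal distortion $\sqrt2$.\\[.1in]
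\noindent{\em B. Example 2}\\
The non-reversible chain in \cite[Section V]{hg} has rate matrix
\[
\bQ=\begin{bmatrix}-5&3&2\\4&-10&6\\3&4&-7\end{bmatrix},
\]
with nonzero eigenvalues $-11\pm2\sqrt2$. Hence $\kappa(\bQ,0)=1$, in agreement with \cite{dietert}, and $\kappa(\bQ,\infty)=\sqrt2$. This chain needs no more distortion than a reversible one.\\[.1in]
\noindent{\em C. Example 3}\\
For $m\geq3$, the $m$-cycle has non-real eigenvalues. By \cite{dietert}, it is not the gradient flow of a $C^2$ functional in a $C^1$ Riemannian metric. Its rate matrix is circulant and $\bpi_\infty$ is uniform, so it is normal. Theorem \ref{ThmUpper} thus makes the functional in (\ref{HGpair}) exact at all step-sizes, by changing the metric alone. For $m=3$, any consistent pair needs distortion at least $2/\sqrt3$.

\section{Conclusions}\label{SecConclusions}
For irreducible chains, the prior update of the Wonham filter is a metric proximal map with no discretization error. The infimum of the distortion this requires is given by (\ref{Kappa}). Our metric is defined through the prior flow itself, so the results describe what a variational formula can achieve and do not supply a faster algorithm. We have not determined whether the infimum is always attained. We also make no claim about pairs that are merely convergent and whose functional is not $C^1$.

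\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{ThmUpper}}
Suppose first that $A$ is normal for some inner product on $\cT$, and let $\Phi(x):=-\frac12\langle Ax,x\rangle$. Write $x_k$ for the coordinates of $x$ in an orthonormal eigenbasis of the complexification of $\cT$, with eigenvalues $z_k$ and $\alpha_k:=-\Re z_k>0$. Then
\begin{align}
\Phi(x)=\tfrac12\sum_k\alpha_k|x_k|^2,\qquad I(x)=\sum_k\alpha_k^2|x_k|^2,\qquad-DI(x)[Ax]=2\sum_k\alpha_k^3|x_k|^2.
\label{ThreeForms}
\end{align}
All three forms are positive definite, so $\langle Ax,x\rangle\leq0$ and $\Phi$ is admissible. Moreover,
\begin{gather*}
E_t(x)^2=\sum_k\gamma(\alpha_kt)^2|x_k|^2,\qquad\|x-S_tx\|^2=\sum_k|1-e^{tz_k}|^2|x_k|^2,\\
M_t(x,u)=\Re\sum_k\tfrac12(1-e^{-2\alpha_kt})x_k\overline{u_k}.
\end{gather*}
The first two formulas give $a_\Lambda\geq1/\kappa(\bQ,\Lambda)$. The function $\gamma(t)^2-\frac14(1-e^{-2t})^2$ vanishes at zero, and has derivative $e^{-2t}(2t-1+e^{-2t})\geq0$. So the Cauchy--Schwarz inequality gives $b_\Lambda\leq1$. Lemma \ref{LemMetric} with small $\eta$ now proves the theorem in this case.

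For $\langle\cdot,\cdot\rangle_{\bpi_\infty}$, the space $\cT$ is the orthogonal complement of $\bpi_\infty$, and $\bpi_\infty\bQ=\bm{0}$. Hence $A$ is normal whenever $\bQ$ is, and $\langle\bp\bQ,\bp\rangle_{\bpi_\infty}=\langle Ax,x\rangle_{\bpi_\infty}$. This gives the last assertion of the theorem.

In general, write the real Jordan form of $A$ as $N+R$. Here $N$ is a block diagonal normal matrix with the same eigenvalues as $A$, and $R$ is the nilpotent part. For any $\delta>0$, rescaling the Jordan basis turns the matrix of $A$ into $N+\delta R$. Declare this basis orthonormal, and again put $\Phi(x):=-\frac12\langle Ax,x\rangle$.

In these coordinates, the three forms in (\ref{ThreeForms}) depend continuously on $\delta$, and are positive definite at $\delta=0$. So Lemma \ref{LemMetric} applies for $\delta$ in some interval $(0,\delta_0]$. The matrices $e^{t(N+\delta R)}$ decay exponentially, uniformly for $\delta\in[0,\delta_0]$. The three objects in (\ref{Normalized}) are therefore jointly continuous in $(\delta,t)$ on the compact set $[0,\delta_0]\times[0,\infty]$, where the first is positive definite and the last is invertible. It follows that, as $\delta\downarrow0$, the ratios in (\ref{Defab}) converge to those for $N$, uniformly in $t,x,u$. Hence $\limsup_{\delta\downarrow0}b_\Lambda/a_\Lambda\leq\kappa(\bQ,\Lambda)$, and it suffices to take $\delta$ and $\eta$ small. \qed

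\subsection{Proof of Theorem \ref{ThmLower}}
The final assertion follows from the three bounds, Theorem \ref{ThmUpper}, and the limit $\kappa(\bQ,\Lambda)\downarrow\kappa(\bQ,0)$. To prove the bounds, assume (\ref{BiLip}) for some norm. We bound $b/a$ from below.

Fix an eigenvalue $z=-\alpha+\ii\beta$ of $A$, with complex eigenvector $w$, and let $x_\theta:=\Re(e^{\ii\theta}w)$. Scale $w$ so that every $x_\theta$ represents a point of the simplex. Write $\avg$ for the mean over $\theta\in[0,2\pi]$, and let $\nu:=\avg\|x_\theta\|^2>0$. Shifting $\theta$ shows that, whatever the norm,
\begin{align}
\avg\|\Re(\zeta e^{\ii\theta}w)\|^2=|\zeta|^2\nu,\qquad\zeta\in\mathbb{C}.
\label{AvgNorm}
\end{align}
Since $S_tx_\theta=e^{-\alpha t}x_{\theta+\beta t}$, we also have, for continuous $\Phi$,
\begin{align}
f(t):=\avg\Phi(S_tx_\theta)=\avg\Phi(e^{-\alpha t}x_\theta).
\label{AvgPhi}
\end{align}

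\emph{Reduction to Lipschitz $\Phi$ in (i) and (ii).} In both cases we have minimizers $J_\lambda(x)=S_\lambda x+o(\lambda)$, uniformly in $x$; in (i), $J_\lambda=S_\lambda$. We shall not use uniqueness of minimizers. Since a minimizer exists and $d$ is bounded, $\Phi$ is bounded below. Since $d$ is continuous, replacing $\Phi$ by its lower semicontinuous envelope leaves the minimal values unchanged, and $J_\lambda(x)$ remains a minimizer. So we may assume that $\Phi$ is lower semicontinuous.

There are $C,\lambda_0>0$ with $d(J_\lambda(x),x)\leq C\lambda$ for all $x$ and all $\lambda\leq\lambda_0$. Let
\[
\Phi_\lambda(x):=\min_y\left\{\Phi(y)+\frac{d^2(y,x)}{2\lambda}\right\}.
\]
Then $\Phi(J_\lambda(x))\leq\Phi_\lambda(x)\leq\Phi(x)$, so $\Phi_\lambda(x)\to\Phi(x)$ as $\lambda\downarrow0$ by lower semicontinuity. Using $J_\lambda(x)$ as a competitor at step-size $\lambda/2$ gives $\Phi_{\lambda/2}(x)\leq\Phi_\lambda(x)+C^2\lambda/2$. Summing over successive halvings, we obtain for all $y$,
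\[
\Phi(x)\leq\Phi_\lambda(x)+C^2\lambda\leq\Phi(y)+\frac{d^2(y,x)}{2\lambda}+C^2\lambda.
\]
If $0<d(x,y)\leq\lambda_0$, the choice $\lambda=d(x,y)$ yields $\Phi(x)-\Phi(y)\leq(C^2+\frac12)d(x,y)$. By (\ref{BiLip}) and the convexity of the simplex, $\Phi$ is Lipschitz.

\emph{Proof of (i).} Now (\ref{Value}) and (\ref{Forced}) hold for $\lambda<\Lambda$. In (\ref{Value}), take $x=S_tx_\theta$ and use $y=e^{-\alpha\lambda}x$ as a competitor. Note that $d(x,y)\leq b\alpha\lambda\|x\|$. Averaging by (\ref{AvgNorm}) and (\ref{AvgPhi}), we get
\[
\int_0^\lambda\big(f(t+s)-f(t+\lambda)\big)\dd s\leq\tfrac12b^2\alpha^2\lambda^2e^{-2\alpha t}\nu.
\]
The function $f$ is Lipschitz. At its points of differentiability, the left side is $-\frac12f'(t)\lambda^2+o(\lambda^2)$. Hence
\[
-f'(t)\leq b^2\alpha^2e^{-2\alpha t}\nu\qquad\text{for almost every }t\geq0.
\]
Averaging (\ref{Forced}) at $x=x_\theta$ then gives, for $0<\lambda<\Lambda$,
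\[
a^2|1-e^{\lambda z}|^2\nu\leq\avg d^2(x_\theta,S_\lambda x_\theta)=2\int_0^\lambda\big(f(s)-f(\lambda)\big)\dd s=-2\int_0^\lambda sf'(s)\dd s\leq b^2\gamma(\alpha\lambda)^2\nu.
\]
As $z$ and $\lambda$ are arbitrary, $b/a\geq\kappa(\bQ,\Lambda)$.

\emph{Proof of (ii).} Compare $J_\lambda(x)$ with $e^{-\alpha\lambda}x$. Since $\Phi$ is Lipschitz, we have, uniformly in $x$,
\[
\tfrac12a^2\|x-S_\lambda x\|^2+\lambda\Phi(S_\lambda x)\leq\tfrac12b^2\alpha^2\lambda^2\|x\|^2+\lambda\Phi(e^{-\alpha\lambda}x)+o(\lambda^2).
\]
Put $x=x_\theta$ and average. The terms in $\Phi$ cancel by (\ref{AvgPhi}), leaving $a^2|1-e^{\lambda z}|^2\leq b^2\alpha^2\lambda^2+o(\lambda^2)$. Thus $b/a\geq|z|/\alpha$.

\emph{Proof of (iii).} Let $y_k$ be the iterates started at $y_0=x$, and put $v_k:=(y_k-y_{k-1})/\lambda$. Let $L$ be a Lipschitz constant of $\Phi$. Comparing $y_k$ with $y_{k-1}$ gives $\|v_k\|\leq2L/a^2$. Comparing it with $(1-\alpha\lambda)y_{k-1}$, and using the uniform continuity of $D\Phi$, gives
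\[
\tfrac12a^2\|v_k\|^2+D\Phi(y_{k-1})[v_k+\alpha y_{k-1}]\leq\tfrac12b^2\alpha^2\|y_{k-1}\|^2+o(1)
\]
as $\lambda\downarrow0$, uniformly in $k$. For $k\lambda\leq t\leq1$, we have $y_{k-1}=x+O(t)$. We may therefore replace $y_{k-1}$ by $x$, at the cost of an error that tends to zero with $t$, uniformly in $k$ and $\lambda$. The left side is then a convex function of $v_k$, so the inequality also holds for the mean of the $v_k$ over $k\lambda\leq t$. This mean tends to $(S_tx-x)/t$ as $\lambda\downarrow0$. Letting $t\downarrow0$ afterwards, we find
\[
\tfrac12a^2\|Ax\|^2+D\Phi(x)[Ax+\alpha x]\leq\tfrac12b^2\alpha^2\|x\|^2.
\]
At $x=x_\theta$, the middle term equals $\beta\,\partial_\theta\Phi(x_\theta)$, which has mean zero. By (\ref{AvgNorm}), $a|z|\leq b\alpha$. \qed

\subsection{Proof of Theorem \ref{ThmWorst}}
In this proof, $\langle\cdot,\cdot\rangle$ is the Hermitian extension of $\langle\cdot,\cdot\rangle_{\bpi_\infty}$, and $^*$ is the corresponding adjoint. Let $\omega:=\cot(\pi/m)$, and consider the convex cone
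\[
\Sigma:=\{\zeta\in\mathbb{C}:\Re\zeta\leq0,\ |\Im\zeta|\leq\omega|\Re\zeta|\}.
\]
We first check that
\begin{align}
\langle Ax,x\rangle\in\Sigma\qquad\text{for all complex }x.
\label{Sector}
\end{align}
For eigenvalues, this bound is due to Dmitriev and Dynkin \cite{dd}. Deriving such sector conditions from a decomposition into cycles is also standard; see \cite{klo}.

Put $u_i:=x(i)/\bpi_\infty(i)$. Then
\[
\langle Ax,x\rangle=\sum_{i\neq j}\bpi_\infty(i)Q_{ij}\big(u_i\overline{u_j}-|u_i|^2\big).
\]
By stationarity, the edge weights $\bpi_\infty(i)Q_{ij}$ have equal inflow and outflow at each state. They are thus a nonnegative combination of simple directed cycles, of lengths $2\leq\ell\leq m$. By the discrete Fourier transform, the sum of $u_i\overline{u_j}-|u_i|^2$ over the edges of such a cycle is a nonnegative combination of the numbers $e^{2\pi\ii k/\ell}-1$, $0<k<\ell$. These lie in $\Sigma$ because $|\cot(\pi k/\ell)|\leq\omega$. This proves (\ref{Sector}).

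\emph{Proof of (i).} By (\ref{Sector}), every eigenvalue $z$ of $A$ lies in $\Sigma$. Hence $\kappa(\bQ,0)\leq\sqrt{1+\omega^2}=1/\sin(\pi/m)$. The $m$-cycle has the eigenvalue $e^{2\pi\ii/m}-1$, which gives equality. Next, with $s:=t|\Re z|$,
\[
|1-e^{tz}|\leq(1-e^{-s})+\frac{|\Im z|}{|\Re z|}\,se^{-s}.
\]
The integral defining $\gamma$ gives $\gamma(s)\geq se^{-s}$, and
\[
2\gamma(s)^2-(1-e^{-s})^2=2e^{-2s}(e^s-1-s)\geq0.
\]
So the ratio in (\ref{Kappa}) is at most $\sqrt2+|\Im z|/|\Re z|$. It tends to $\sqrt2$ as $t\to\infty$. The remaining claims in (i) follow.

\emph{Proof of (ii).} The functional (\ref{Action}) is $\Phi(x)=\int_0^\infty\|AS_tx\|^2\dd t$, so $I(x)=\|Ax\|^2$. By (\ref{Sector}), each $S_t$ is a contraction. Hence $I(S_tx)=\|S_tAx\|^2$ is nonincreasing, and $\Phi$ is admissible. Write $\Phi(x)=\frac12\langle Px,x\rangle$ with $P=P^*$. The values of (\ref{Normalized}) at $t=0$ show that
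\[
a_\Lambda\to1,\qquad b_\Lambda\to\sup_{x\neq0}\frac{\|Px\|}{\|Ax\|}\qquad\text{as }\Lambda\downarrow0.
\]
By Lemma \ref{LemMetric}, it suffices to prove that $\|Px\|\leq\sqrt{1+\omega^2}\,\|Ax\|$ for real $x$.

The identity $I(x)=\|Ax\|^2$ says that $A^*P+PA=-2A^*A$. With $B:=A^{-1}$, this becomes $PB+B^*P=-2\,\Id$. Thus
\[
W:=PB+\Id=-B^*P-\Id
\]
is skew-adjoint, and $Px=(W-\Id)Ax$. This is the decomposition of a linear drift studied by Kwon, Ao and Thouless \cite{kat}. For real $x$, it gives
\[
\|Px\|^2=\|Ax\|^2+\|WAx\|^2.
\]
It remains to show that $\|W\|\leq\omega$. The two expressions for $W$ yield $B^*W+WB=B^*-B$. The eigenvalues of $B$ have negative real parts, so
\[
W=\int_0^\infty e^{tB^*}(B-B^*)e^{tB}\dd t.
\]
For complex $y$, the number $\langle By,y\rangle$ is the conjugate of $\langle ABy,By\rangle$, and so lies in $\Sigma$. Writing $y_t:=e^{tB}y$, we obtain
\[
|\langle Wy,y\rangle|\leq2\int_0^\infty|\Im\langle By_t,y_t\rangle|\dd t\leq-\omega\int_0^\infty\frac{\mathrm{d}}{\mathrm{d}t}\|y_t\|^2\dd t=\omega\|y\|^2.
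\]
Since $\ii W$ is Hermitian, $\|W\|\leq\omega$. \qed

\end{document}
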